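\documentclass{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\newcommand{\w}{\omega}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A short proof of non-reconstruction\\ for the hardcore model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof that, for large $k$, the hardcore model
on the $k$-regular tree has non-reconstruction when
\[
\lambda<\Big(\frac e2-o(1)\Big)\ln^2k .
\]
This contains the theorem of Bhatnagar, Sly and Tetali and improves their
bound by a factor of order $\ln\ln k$. It is within a factor $2+o(1)$ of
the reconstruction bound of Brightwell and Winkler. The proof applies the
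Cauchy--Schwarz and Jensen inequalities, once each, to the posterior odds
at the root.
\end{abstract}

\section{Introduction}

Suppose that a spin is broadcast from the root of a tree through a noisy
channel on each edge. The reconstruction problem is to decide whether
arbitrarily distant generations retain information about that spin. For
the hardcore model, a distribution on independent sets with a fugacity
parameter $\lambda$, the answer bears on the structure of independent sets
in random regular graphs and on algorithms for sampling them.

On the $k$-regular tree, Brightwell and Winkler~\cite{BW} proved
reconstruction for $\lambda>(e+o(1))\ln^2k$, where $o(1)$ refers throughout
to $k\to\infty$. Martin~\cite{Mar} proved non-reconstruction for
$\lambda<e-1$, and Bhatnagar, Sly and Tetali~\cite{BST10,BST16} extended
this, for large $k$, to
\begin{equation}\label{e:BST}
\lambda<\frac{(\ln2-o(1))\ln^2k}{2\ln\ln k}.
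\end{equation}
To our knowledge this has remained the best bound; see for instance
\cite[(1.13)]{GSZ}. We give a much shorter proof of~(\ref{e:BST}), which
also removes the factor $\ln\ln k$.

\begin{maintheorem}\label{t:main}
There is an absolute constant $C$ such that, for all sufficiently large
$k$, the hardcore model on the $k$-regular tree has non-reconstruction
whenever
\[
0<\lambda<\frac e2\Big(1-\frac{C\ln\ln k}{\ln k}\Big)\ln^2k .
\]
In particular it has non-reconstruction in the range~(\ref{e:BST}).
\end{maintheorem}

\subsection{The Hardcore Model}

On a finite graph, the hardcore model gives an independent set $I$
probability proportional to $\lambda^{|I|}$. We write $\sigma_v=1$ if
$v\in I$ and $\sigma_v=0$ otherwise. On the infinite tree in which every
vertex has degree $k\ge3$, the hardcore model will mean, as
in~\cite{BST10}, the following translation invariant Gibbs measure. Let
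$\w>0$ be the unique solution of
\[
\lambda=\w(1+\w)^{k-1}.
\]
The root $\rho$ has spin $1$ with probability $\pi_1=\w/(1+2\w)$ and spin
$0$ with probability $\pi_0=1-\pi_1$. Spins are then \emph{broadcast} down
the tree. Every child of a $1$ is a $0$, and the children of a $0$ are
independent, each being $1$ with probability $\w/(1+\w)$.

If $k\w=\ln k+\ln\ln k+\gamma$ with $\gamma$ bounded, then
$\lambda=(e^\gamma+o(1))\ln^2k$. So Theorem~\ref{t:main} gives
non-reconstruction for
\begin{equation}\label{e:omega}
\w\le\frac1k\Big[\ln k+\ln\ln k+1-\ln2-o(1)\Big].
\end{equation}

\subsection{The reconstruction problem}

Write $\sigma(L_n)$ for the spins at distance $n$ from the root. The model
has \emph{non-reconstruction} if
\[
\Pr[\sigma_\rho=1\mid\sigma(L_n)]\longrightarrow\pi_1
\]
in probability as $n\to\infty$, and \emph{reconstruction} if this fails.
The two behaviours are separated by a threshold fugacity $\lambda_R$
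\cite[Proposition~12]{Mossel}, a fact our proof does not use. Together,
Theorem~\ref{t:main} and~\cite{BW} give
\[
\Big(\frac e2-o(1)\Big)\ln^2k\le\lambda_R\le(e+o(1))\ln^2k .
\]
This determines the order of $\lambda_R$, but not the constant.

\subsection{Related Work}

The Kesten--Stigum bound~\cite{KS} gives reconstruction when
$(k-1)\theta^2>1$, where $\theta$ is the second eigenvalue of the channel.
Here $\theta=-\w/(1+\w)$, and for large $k$ that bound is far from the
threshold~\cite{BW}. Colourings behave in the same way. For $q$ colours,
Sly~\cite{Sly} proved non-reconstruction up to degree
$q[\ln q+\ln\ln q+1-\ln2-o(1)]$ by controlling the expected posterior
probability of the true colour. Our bound~(\ref{e:omega}) is the hardcore
counterpart of his, with the same constant $1-\ln2$. For colourings, Sly
and Zhang~\cite{SZ} later showed that reconstruction begins strictly before
the root is frozen by the leaves.

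The proof of~(\ref{e:BST}) in~\cite{BST10,BST16} has two stages. The first
follows the distribution of the posterior through three levels of the tree
and applies a Chernoff bound. The second shows that a weighted
magnetization contracts once it is small, using the operations of adding an
edge and merging two trees from Borgs, Chayes, Mossel and
Roch~\cite{BCMR}. It is pointed out in~\cite{BST16} that the loss of
$\ln\ln k$ comes from stopping at depth three, and that deeper trees have
more complicated posteriors.

Our proof needs neither the distribution of the posterior nor a recursion
for the magnetization. We let the depth tend to infinity and study one
number $x$, the limiting mean posterior probability that an occupied root
is vacant. Jensen's inequality shows that under reconstruction $x$ must be
small. The Cauchy--Schwarz inequality shows that $x$ cannot be small below
the fugacity in Theorem~\ref{t:main}.

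Several ingredients are standard. Likelihood ratios and their tree
recursion are used in~\cite{BW,Mar}. The change of measure between the two
values of the root, and the resulting identity between the mean and the
variance of the posterior, appear in~\cite{BCMR,Sly,BST10}. The two-stage
plan, a coarse estimate followed by a local one, is that
of~\cite{Sly,BST10}. The step we have not seen elsewhere is
Proposition~\ref{p:cs}, where Cauchy--Schwarz is weighted by the sum of the
children's odds, so that every term can be computed exactly.

\subsubsection*{Independent Sets in Random Regular Graphs}

Statistical physics predicts that reconstruction on the tree marks the
point where the solutions of a random constraint satisfaction problem split
into clusters~\cite{KMRSZ}. For the hardcore model and large $k$, the
reconstruction thresholds of the tree and of the random $k$-regular graph
agree~\cite[Theorem~3]{BST16}, so Theorem~\ref{t:main} applies to the
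latter as well.

\subsubsection*{Sampling algorithms}

The relaxation time of the Glauber dynamics on regular trees, with worst
case boundary conditions, has a transition near $\w=(\ln k)/k$
\cite{RSVVY}. On random $k$-regular graphs, Galanis and Zhang~\cite{GZ}
(for large $k$) and Galanis, \v{S}tefankovi\v{c} and Zhang~\cite{GSZ} give
polynomial time approximate samplers that work, with high probability over
the graph, for every $\lambda<\lambda_R$. Both papers use~(\ref{e:BST}) to
make this range explicit, and Theorem~\ref{t:main} can be substituted
for it.

\section{Proof of Theorem~\ref{t:main}}

Put $b=k-1$, so that $\lambda=\w(1+\w)^b$. We work on the $b$-ary tree,
which is the subtree below any non-root vertex of the $k$-regular tree.
Let $\p^0$ and $\p^1$ be the laws of the broadcast on this tree with root
spin $0$ and $1$, and let
\[
\p=\frac{\p^0+\w\,\p^1}{1+\w}.
\]
The corresponding expectations are $\E^0$, $\E^1$ and $\E$. The subtrees
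below the children of the root are independent, with law $\p^0$ if the root
is $1$ and with law $\p$ if the root is $0$. In particular, for $n\ge1$,
any configuration $A$ on level $n$ that is possible under $\p^1$ is also
possible under $\p^0$. We may therefore define
\[
R_n(A)=\w\,\frac{\p^1[\sigma(L_n)=A]}{\p^0[\sigma(L_n)=A]},
\qquad R_n=R_n(\sigma(L_n)),
\]
the posterior odds under $\p$ that the root is $1$. If a configuration $A$
on level $n+1$ has restrictions $A_1,\dots,A_b$ to the subtrees, then
\begin{equation}\label{e:rec}
R_{n+1}(A)
=\w\prod_{i=1}^b\frac{\p^0[\sigma(L_n)=A_i]}{\p[\sigma(L_n)=A_i]}
=\w\prod_{i=1}^b\frac{1+\w}{1+R_n(A_i)}
=\lambda\prod_{i=1}^b\frac1{1+R_n(A_i)}.
\end{equation}
We will follow the two averages
\[
x_n=\E^1\Big[\frac1{1+R_n}\Big],\qquad m_n=\E^1[R_n].
\]
If the leaves carried no information, $R_n$ would equal $\w$ and $x_n$
would equal $x_*:=1/(1+\w)$.

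\begin{proposition}\label{p:limit}
The sequence $x_n$ is nondecreasing, and its limit $x$ satisfies
$0<x\le x_*$. If $x=x_*$, the model on the $k$-regular tree has
non-reconstruction.
\end{proposition}

\begin{proof}
Let $Q_n=\p[\sigma_\rho=1\mid\sigma(L_n)]=R_n/(1+R_n)$. Then
$\E[Q_n]=1-x_*$ and $\E[Q_n^2]=\E[\sigma_\rho Q_n]=(1-x_*)(1-x_n)$, so
\[
\Var_{\p}(Q_n)=(1-x_*)(x_*-x_n).
\]
By the Markov property $Q_{n+1}=\E[Q_n\mid\sigma(L_{n+1})]$, so this
variance is nonincreasing. As $x_1>0$, the first claim follows.

If $x=x_*$, the variance tends to $0$. Thus $R_n\to\w$ in probability under
$\p$, and hence under both $\p^0$ and $\p^1$. On the $k$-regular tree, the
calculation in~(\ref{e:rec}) shows that the posterior odds of the root
given level $n+1$ are
\[
\frac{\pi_1}{\pi_0}\prod_{i=1}^k\frac{1+\w}{1+R_n(A_i)},
\]
and each of the $k$ factors tends to $1$ in probability.
\end{proof}

Fix $n\ge1$, and let $U,U_1,\dots,U_b$ be independent, each with the law of
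$R_n$ under $\p^0$. We write $E$ for expectation over these variables.
By~(\ref{e:rec}),
\[
R=\lambda\prod_{i=1}^b\frac1{1+U_i}
\]
has the law of $R_{n+1}$ under $\p^1$.

\begin{lemma}\label{l:moments}
For every $n\ge1$:
\begin{enumerate}[a)]
\item $E[U]=\w$ and $E[U^2]=\w m_n$.
\item $E\big[\frac{U}{1+U}\big]=\w x_n$ and
      $E\big[\frac{U^2}{1+U}\big]=\w(1-x_n)$.
\item $E\big[\frac1{1+U}\big]=1-\w x_n$ and $m_{n+1}=\lambda(1-\w x_n)^b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definition of $R_n$ gives $E[Ug(U)]=\w\,\E^1[g(R_n)]$ for every
function $g$. Taking $g(u)=1$, $u$, $\frac1{1+u}$ and $\frac u{1+u}$ proves
a) and b). Part c) follows from b) and the independence of the $U_i$.
\end{proof}

Set $d=b\w$ and $y=dx$. By part c), $m_n$ converges to
\begin{equation}\label{e:m}
m=\lambda(1-\w x)^b\le\lambda e^{-y}.
\end{equation}
We now prove two inequalities for $y$.

\subsubsection*{The Cauchy--Schwarz bound}

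We want a lower bound on $x_{n+1}=E[1/(1+R)]$. An occupied root looks
vacant when one of its children happens to have large odds of being
occupied. This suggests the weight $S=U_1+\dots+U_b$, which favours such
outcomes.

\begin{proposition}\label{p:cs}
If $\w\le1$, then
\[
d(d-y)\le\Big(\frac2e+\frac6d\Big)\lambda .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{l:moments}\,a), $E[S]=d$ and
\[
E[S^2]=b\w m_n+b(b-1)\w^2\le dm_n+d^2 .
\]
Let $a=1-\w x_n$. Since $\w\le1$ and $x_n\le x_*$, we have $a\ge1-x_n$ and
$a\ge1/2$. Expand $S^2$ into its $b$ diagonal and $b(b-1)$ off-diagonal
terms. Independence and Lemma~\ref{l:moments}\,b),\,c) give
\[
E[S^2R]=\lambda b\,\w(1-x_n)\,a^{b-1}+\lambda b(b-1)(\w x_n)^2a^{b-2}
\le m_{n+1}\big(d+4d^2x_n^2\big).
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
d^2=(E[S])^2&\le E\Big[\frac1{1+R}\Big]\,E\big[S^2(1+R)\big]\\
&\le x_{n+1}\big(d^2+dm_n+dm_{n+1}+4d^2x_n^2m_{n+1}\big).
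\end{align*}
Letting $n\to\infty$ and using~(\ref{e:m}), we obtain
\[
d^2\le dy+\Big(2y+\frac{4y^3}{d}\Big)m
\le dy+\Big(2ye^{-y}+\frac{4y^3e^{-y}}{d}\Big)\lambda .
\]
Finally, $ye^{-y}\le1/e$ and $4y^3e^{-y}\le108/e^3<6$.
\end{proof}

\subsubsection*{The Jensen bound}

\begin{proposition}\label{p:jensen}
If $x<x_*$, then $\lambda ye^{-y}\ge1$.
\end{proposition}

\begin{proof}
Let $f(t)=\lambda(1-\w t)^b$. This function is convex on $[0,x_*]$, with
$f(x)=m$ and $f(x_*)=\w$. Jensen's inequality gives $x_n\ge1/(1+m_n)$, so
$1/x\le1+f(x)$, while $1/x_*=1+f(x_*)$. Subtracting and using convexity,
\[
\frac{x_*-x}{x\,x_*}\le f(x)-f(x_*)\le-f'(x)\,(x_*-x)
=\frac{dm}{1-\w x}\,(x_*-x).
\]
Since $x_*-x>0$ and $1-\w x\ge1-\w x_*=x_*$, it follows that $1\le dxm=ym$.
Now apply~(\ref{e:m}).
\end{proof}

To finish, let $k$ be large and suppose that the model has reconstruction
at some $\lambda\le2\ln^2k$. Then $\w\le1$, since otherwise $\lambda>2^b$.
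By Proposition~\ref{p:limit} we have $x<x_*$, so
Proposition~\ref{p:jensen} gives $\lambda\ge e^y/y$. As $e^y/y\ge e$ and
$e^y/y\ge e^{y/2}$ for all $y>0$,
\[
\lambda\ge e\qquad\text{and}\qquad y\le2\ln\lambda=O(\ln\ln k).
\]
The first bound gives $de^d\ge b\w(1+\w)^b=b\lambda\ge k$, and therefore
$d\ge\ln k-\ln\ln k$. Proposition~\ref{p:cs} now yields
\[
\lambda\ge\frac{d(d-y)}{2/e+6/d}
\ge\frac e2\Big(1-\frac{C\ln\ln k}{\ln k}\Big)\ln^2k
\]
for an absolute constant $C>0$. Since $e/2<2$, reconstruction cannot occur
at any fugacity below the right-hand side, which proves
Theorem~\ref{t:main}.\hfill$\Box$

\end{document}
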